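# Closed forms for the minimum of the Gaussian Bethe free energy: degree and Galois group

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) estimates the variances of a Gaussian graphical model by finding a stationary point of the Bethe free energy. For scalar variables on a single cycle, Nishiyama and S. Watanabe expressed the minimizing point with one square root. We determine how far such formulas extend.

Let every node carry a vector of the same dimension $p$, and let the precision matrix be generic. For every graph, we write the number $N$ of complex BP fixed points as a sum of products of one-node counts, which we evaluate for $p\le2$. For every connected graph with at least two independent cycles, and every $p$, we prove that the Galois group of the fixed points is the full symmetric group on $N$ letters. The case $p=1$ proves a conjecture of Y. Watanabe for connected graphs. On graphs of this kind, the BP variances can be written by radicals exactly when $p=1$ and the graph, without its hanging trees, consists of two cycles sharing one node.

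## Probabilistic inference

Let $G=(V,E)$ be a finite graph. Parallel edges are allowed and self-loops are not. An edge $e=ij$ has half-edges $h=(i,e)$ and $\bar h=(j,e)$. We write $h\in i$ for the half-edges at $i$, and $d_i$ for their number. The *core* of $G$ is what remains after repeatedly deleting leaves.

Each node carries a variable in $\mathbb R^p$. The precision matrix $S$ has symmetric diagonal blocks $A_i$ and edge blocks $W_h=W_{\bar h}^T$. The task is to compute the marginal covariances.

For $p=1$ on a single cycle, Nishiyama and S. Watanabe [1] found the BP inverse variances
$$\Lambda_i^*=\frac{\det S}{\Delta_{ii}}\sqrt{1+\varepsilon},$$
where $\Delta_{ii}$ is a cofactor and $\varepsilon$ is rational in $S$. For other graphs they obtained an expansion at weak coupling. We ask which graphs admit an exact formula, and what replaces the square root on the others.

The closest earlier work is by Y. Watanabe [2]. For $p=1$ he showed that the generic number of fixed points is the number of edge sets with no node of degree one. He conjectured that their monodromy group is the full symmetric group [2, Conjecture 16.1]. For $p>1$ he proved irreducibility, and studied formulas for the degree, permutation groups and single cycles. His computer-assisted count gives 36 fixed points on the bowtie with $p=2$. The same algebraic functions are Green functions of periodic Jacobi matrices on trees [3].

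Theorems 1 and 2 below give the count, Theorem 3 gives the Galois group, and Theorem 4 classifies the closed forms. Counting at weak coupling follows the scalar argument of [2]. Obtaining a transposition from a simple branch point is the method of Harris [4].

## Gaussian BP & Bethe free energy

Let $\lambda_h$ be the precision message entering $i$ through $h$. The BP equations are
$$\Lambda_i=A_i+\sum_{h\in i}\lambda_h,\qquad Q_h=\Lambda_i-\lambda_h,\qquad \lambda_h=-W_hQ_{\bar h}^{-1}W_h^T.\tag1$$
We allow complex models $S$. A *fixed point* is a complex symmetric solution with all $\Lambda_i$ and $Q_h$ invertible. Its beliefs are $\Sigma_i=\Lambda_i^{-1}$ and
$$\Sigma_e=\begin{pmatrix}\Sigma_i&C_h\\C_h^T&\Sigma_j\end{pmatrix}=\begin{pmatrix}Q_h&W_h\\W_h^T&Q_{\bar h}\end{pmatrix}^{-1},\qquad C_{\bar h}=C_h^T.\tag2$$
Conversely, any vector $\beta=(\Sigma_i,C_h)$ with all $\Sigma_i,\Sigma_e$ invertible determines the messages and the model by (1) and (2). We identify $\beta$ with the fixed point and write $S=\pi(\beta)$. Put
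$$\langle S,\beta\rangle=\sum_i\operatorname{tr}A_i\Sigma_i+\sum_h\operatorname{tr}W_hC_h^T,\qquad Z(\beta)=\frac{\prod_i(\det\Sigma_i)^{d_i-1}}{\prod_e\det\Sigma_e}.$$
Up to a constant, the Bethe free energy is $\frac12(\langle S,\beta\rangle+\log Z)$. Since $\pi=-\nabla\log Z$, its stationary points are the fixed points, and $d\pi$ is symmetric.

Call $\beta$ *regular* if $d\pi$ is invertible there. Equivalently, the linearized message update does not have eigenvalue 1. Points with $C=0$ are regular.

"Generic" means outside a proper algebraic subset. A generic model has a constant number $N_p(G)$ of fixed points, all regular, and no model has more regular ones. Loops of generic models permute them by a group $\Gamma_p(G)$. This is their Galois group over the rational functions of $S$ [4]. It is transitive, because the domain of $\pi$ is irreducible.

We use two kinds of special models.

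- A model is *supported on* $H\subseteq E$ if $W=0$ off $H$. Its fixed points, and their regularity, are those of the model on $(V,H)$.
- A *diagonal* model is a direct sum of $p$ scalar models. A generic one has $N_1(G)^p$ diagonal fixed points. All are regular in dimension $p$, because regularity is a Zariski open condition on diagonal beliefs and holds at $C=0$. In particular $N_p\ge N_1^p$.

Put $X_h=W_hC_h^T$. At a fixed point $X_h=\lambda_h\Sigma_i$, so
$$A_i\Sigma_i+\sum_{h\in i}X_h=I.\tag3$$
Taking traces gives $\langle S,\beta\rangle=p|V|$. Hence every branch $\beta(S)$ satisfies
$$d\log Z=\langle dS,\beta\rangle.\tag4$$
For $p=1$, compare the Floquet identities in [2, 5].

By (2), at a fixed point
$$P_h:=\begin{pmatrix}I-X_h^T&\Sigma_i\\-W_h\Sigma_jW_h^T&X_h\end{pmatrix}=\begin{pmatrix}I\\\lambda_h\end{pmatrix}\Sigma_i\begin{pmatrix}Q_h&I\end{pmatrix}.\tag5$$
This is the projection of $\mathbb C^{2p}$ onto the graph of $\lambda_h$ along the graph of $-Q_h$. Both graphs are Lagrangian subspaces. From $P_h^2=P_h$ and the definition of $X_h$,
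$$X_h^2-X_h=M_h:=W_h\Sigma_jW_h^T\Sigma_i,\qquad X_{\bar h}W_h^T=W_h^TX_h^T.\tag6$$
For fixed $W$, the first expression in (5) is an affine function of $\beta$. We denote its linear part by $\dot P_h$. If $W_h$ is invertible, then for all $\beta$
$$P_h=I-g_hP_{\bar h}g_h^{-1},\qquad g_h=\begin{pmatrix}0&W_h^{-T}\\W_h&0\end{pmatrix}.\tag7$$

## Single cycle

The following is the classical transfer matrix count (see also [2, §14.7]).

**Lemma 1 (fixed points on a cycle).** *A cycle has $N_p=2^p$.*

*Proof.* At a node with half-edges $h,k$, the map $(x,y)\mapsto(x,-A_ix-y)$ conjugates $P_k$ to $I-P_h$. Together with (7), this shows that one $P_h$ determines the fixed point and commutes with the symplectic transfer matrix of the cycle.

That matrix generically has simple spectrum, as diagonal models show. The image of $P_h$ is then spanned by one eigenvector from each reciprocal pair, and its kernel by the others. Thus $N_p\le2^p$.

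Finally, $N_p\ge N_1^p$, and $N_1=2$ by [1] or by Theorem 1 below, whose proof does not use this lemma. ∎

## Arbitrary graph: number of fixed points

For $U\in GL_p$, let $\Delta_m$ be the leading principal minors of $U^T\Sigma U$, with $\Delta_0=1$. Say that $\Sigma$ is *adapted* to $U$ if none vanishes. Gram–Schmidt orthogonalization of the columns of $U$, for the bilinear form $\Sigma$, then gives vectors $u_1,\dots,u_p$. For a *label* $\sigma\subseteq\{1,\dots,p\}$ put
$$\lambda^\sigma(\Sigma;U)=\sum_{m\in\sigma}\frac{u_mu_m^T}{u_m^T\Sigma u_m}=\nabla_\Sigma\sum_{m\in\sigma}\log\frac{\Delta_m}{\Delta_{m-1}}.$$
Let $\omega(\sigma_1,\dots,\sigma_d)$ be the number of symmetric solutions $\Sigma$, adapted to every $U_k$, of the one-node equation
$$\Sigma^{-1}=A+\sum_{k=1}^d\lambda^{\sigma_k}(\Sigma;U_k)\tag8$$
for generic $A,U_1,\dots,U_d$. These solutions form a generic fiber of the rational map $\Sigma\mapsto A$, so they are simple and finite in number. Empty labels may be omitted.

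**Theorem 1 (number of fixed points).** *For every graph $G$ and every $p$,*
$$N_p(G)=\sum_{(\sigma_e)_{e\in E}}\ \prod_{i\in V}\omega(\sigma_e:e\ni i),$$
*where each $\sigma_e$ runs over the subsets of $\{1,\dots,p\}$.*

For $p=1$, a node with $k$ nonempty labels has the equation $(1-k)\Sigma^{-1}=A$. Its weight is 0 if $k=1$ and 1 otherwise. This recovers the scalar count of [2].

*Proof.* **Step 1: a weak edge.** Put
$$W_h=U_hD(t)U_{\bar h}^T,\qquad D(t)=\operatorname{diag}(t,t^2,\dots,t^p).$$
Let $\Sigma_i,\Sigma_j$ vary near matrices adapted to $U_h,U_{\bar h}$. After changing bases, $M_h=D\Sigma_jD\Sigma_i$.

The matrix $t^{-m(m+1)}\bigwedge^mM_h$ is holomorphic at $t=0$. There it has rank one, image spanned by $e_1\wedge\dots\wedge e_m$, and trace $\Delta_m(\Sigma_i)\Delta_m(\Sigma_j)\ne0$. Hence $M_h$ has eigenvalues $\mu_m=t^{2m}\times$(a holomorphic unit). The flag spanned by its successive eigenvectors is holomorphic, and is the standard flag at $t=0$. Since $\Sigma_iM_h$ is symmetric, the eigenvectors are the Gram–Schmidt vectors $u_m$ of this flag.

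Let $t\ne0$ be small. A solution $X_h$ of (6) commutes with $M_h$. It therefore has eigenvectors $u_m$ and eigenvalues $x_m$ with $x_m^2-x_m=\mu_m$. Label it by the set $\sigma$ of indices with $x_m$ near 1. By (6), $X_{\bar h}$ has the same eigenvalues and label. Then
$$\lambda_h=X_h\Sigma_i^{-1}=\sum_m x_m\frac{u_mu_m^T}{u_m^T\Sigma_iu_m}=\lambda^\sigma(\Sigma_i;U_h)+O(t).\tag9$$
This expression is holomorphic in all variables, including at $t=0$.

Conversely, (9) at both ends, with a common label, gives (6). It also gives the message equations, since
$$W_hQ_{\bar h}^{-1}W_h^T=(I-X_h)^{-1}M_h\Sigma_i^{-1}=-\lambda_h.$$

**Step 2: lower bound.** Weaken every edge with its own parameter $t_e$, choose labels, and substitute (9) into $\Sigma_i^{-1}=A_i+\sum_h\lambda_h$. When all $t_e=0$, this system splits into the equations (8).

For generic $(A,U)$, the implicit function theorem continues each solution holomorphically in $(t_e)$ and $(A,U)$. For small nonzero $t_e$ we obtain distinct fixed points, as many as the stated sum. They are regular: $(A,U)\mapsto S$ is a submersion, so each lies on a local section of $\pi$.

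**Step 3: upper bound.** Take all $t_e=t$. Near a generic $(A,U)$, all $N_p(G)$ fixed points are Puiseux series in $t$ with holomorphic coefficients. Fix one of them.

Along it, $Z$ is a power of $t$ times a unit. The derivatives of $\log Z$ in $A$ and $U$ are therefore bounded as $t\to0$. By (4), all $\Sigma_i$ and $X_h$ are bounded, so they have limits.

In the bases $U_h,U_{\bar h}$, equation (6) gives $(X_h)_{mk}=t^{m-k}(X_{\bar h})_{km}$. Thus the limit of $P_h$ lies in
$$\mathcal Z(U_h)=\left\{\begin{pmatrix}I-X^T&\Sigma\\0&X\end{pmatrix}:\ \begin{array}{l}\Sigma=\Sigma^T,\quad X^2=X,\quad\Sigma X=X^T\Sigma,\\U_h^{-1}XU_h\text{ is upper triangular}\end{array}\right\}.$$
Put $n=p(p+1)/2$. Triangular idempotents with a given diagonal and rank $k$ form one orbit of the triangular group, of dimension $k(p-k)$. For each of them, $\Sigma$ ranges over a vector space of dimension $n-k(p-k)$. So $\mathcal Z(U)$ has $2^p$ irreducible components of dimension $n$. In each, the points with $\Sigma$ not adapted to $U$ form a proper closed subset.

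*The limit of $\Sigma_i$ is invertible.* Let $d=d_i\ge1$. Projections with Lagrangian image and kernel form a homogeneous space $\mathcal O$ of $Sp_{2p}$, of dimension $2n$. Let $\mathcal L(A)\subset\mathcal O^d$ consist of the tuples given by the last expression in (5), with arbitrary symmetric $\lambda_h$ and $\Lambda=A+\sum_h\lambda_h$ invertible. It has dimension $dn$, so its boundary $\partial\mathcal L(A)$ in $\mathcal O^d$ has smaller dimension.

In a homogeneous space, a subvariety misses a generic translate of another if their dimensions sum to less than that of the space [6]. Hence $\partial\mathcal L(0)$ misses a generic translate of $\mathcal Z(I)^d$. A generic symplectic matrix has the form
$$\begin{pmatrix}I&0\\B_h&I\end{pmatrix}\begin{pmatrix}U_h^{-T}&0\\0&U_h\end{pmatrix}\begin{pmatrix}I&B_h'\\0&I\end{pmatrix}.$$
Under conjugation, the last factor preserves $\mathcal Z(I)$ and the middle factor carries it to $\mathcal Z(U_h)$. The first factors carry $\mathcal L(\sum_hB_h)$ to $\mathcal L(0)$. Thus $\partial\mathcal L(A_i)$ misses $\prod_h\mathcal Z(U_h)$ for generic $(A,U)$. Our limit therefore lies in $\mathcal L(A_i)$, where $\Sigma_i$ is invertible.

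*The limit is adapted.* The group $GL_p$ acts transitively on invertible symmetric matrices. So for each such $\Sigma$, the pairs $(X,U)$ giving a point of $\mathcal Z(U)$ have dimension $p^2$, and the non-adapted pairs have smaller dimension. The tuples $(\Sigma,(X_h,U_h)_{h\in i})$ containing a non-adapted pair thus have dimension less than $n+dp^2$. Each determines $A_i$ by (3), so none occurs for generic $(A,U)$.

Step 1 now applies to our branch, and its limit solves (8) at every node. By uniqueness in the implicit function theorem, it is a branch from Step 2. ∎

By Lemma 1, the symmetric $2^p\times2^p$ matrix $\omega(\sigma,\tau)$ has $\operatorname{tr}\omega^k=2^p$ for all $k\ge3$. Its eigenvalues satisfy $\sum x^4(x-1)^2=0$ and $\sum x^4=2^p$, so all equal 1. Hence
$$\omega(\sigma,\tau)=1\ \text{ if }\sigma=\tau,\qquad\omega(\sigma,\tau)=0\ \text{ otherwise}.\tag{10}$$

**Theorem 2 (two-dimensional nodes).** *Let $p=2$ and suppose at least three labels are nonempty. Let $k$ of them be singletons, let $k_2$ equal $\{2\}$, and let $l$ contain the element 2. Then*
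$$\omega=\begin{cases}\binom{k-1}2&l\le1,\\[2pt]\binom k2+1-k_2&l=2,\\[2pt]\binom k2+1&l\ge3.\end{cases}$$

*Proof.* Equation (8) says that $-A$ is the gradient of
$$c\log\det\Sigma+\sum_{a=1}^k\eta_a\log(u_a^T\Sigma u_a).$$
Here $c=l-1$, and $\eta_a$ is $1$ for the label $\{1\}$ and $-1$ for $\{2\}$. The gradient is homogeneous of degree $-1$, so $\omega$ is the degree of the induced rational map of $\mathbb P^2$.

For a map given by forms of degree $m$ with finitely many base points, this degree is $m^2$ minus the sum of the multiplicities of the base ideal [7, Proposition 4.4].

The equations $u_a^T\Sigma u_a=0$ define $k$ distinct tangents to the conic $\det\Sigma=0$. The gradient paired with $\Sigma$ equals $\sum_a|\sigma_a|-2>0$. Hence base points occur only at singular points of its polar curve. Each of the $\binom k2$ crossings of tangents has multiplicity 1. If $c=0$, then $m=k-1$ and $\omega=(k-1)^2-\binom k2=\binom{k-1}2$.

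If $c\ne0$, then $m=k+1$ and the tangency points also count. Choose local coordinates in which the tangent is $y=0$ and the conic is $y=x^2$. The pairing with $\Sigma$ puts $y(y-x^2)$ in the base ideal. With the derivatives in $x$ and $y$, the ideal is
$$\big(y^2,\ xy,\ (c+\eta_a)y-\eta_ax^2\big).$$
Its multiplicity is 3 if $c+\eta_a\ne0$, and 4 otherwise. Therefore $\omega=\binom k2+1-\#\{a:\eta_a=-c\}$, which gives the remaining cases. ∎

## Numerical examples

A connected leafless graph with exactly two independent cycles has one of the last three shapes below. By (10), the lengths of its paths do not affect the count.

| graph | $N_1$ | $N_2$ |
|---|---|---|
| single cycle | 2 | 4 |
| figure eight (two cycles sharing one node) | 4 | 36 |
| theta (two nodes joined by three paths) | 5 | 67 |
| dumbbell (two disjoint cycles joined by a path) | 5 | 77 |

For example, with labels ordered as $\emptyset,\{1\},\{2\},\{1,2\}$, the center of the figure eight has weights
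$$\big(\omega(\sigma,\sigma,\tau,\tau)\big)=\begin{pmatrix}1&1&1&1\\1&3&5&2\\1&5&7&2\\1&2&2&1\end{pmatrix}.$$
Their sum, 36, agrees with the computer-assisted count in [2].

## Arbitrary graph: Galois group

**Theorem 3 (Galois group).** *Let $G$ be connected with at least two independent cycles. For every $p$, the group $\Gamma_p(G)$ is the full symmetric group on the $N_p(G)$ fixed points. So is the monodromy group along the line $S+zI$, $z\in\mathbb C$, for generic $S$.*

For $p=1$ the second assertion is Conjecture 16.1 of [2]. The remaining connected graphs have $N_1\le2$, where the conjecture follows from the irreducibility proved there.

Call two fixed points of a generic model on $G$ *linked* if they are equal or their transposition lies in $\Gamma_p(G)$. This is an equivalence relation, preserved by continuation.

Pairs of regular fixed points of a common model form a manifold locally isomorphic to the space of models. The nongeneric pairs do not locally disconnect it. So linking extends to the regular fixed points of *every* model, and it is preserved by any deformation in which both points stay regular.

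Call $H\subseteq E$ *tied* if, for every model supported on $H$, all regular fixed points are linked. It suffices to check this for one such model with $N_p(H)$ regular fixed points. We must show that $E$ is tied.

**Lemma 2 (reduction to single cycles).** *If every cycle of $G$ is tied, then $E$ is tied.*

*Proof.* We show that every $H$ is tied, by induction on $|H|$. A forest has one fixed point. Otherwise choose an edge $e=ij$ on a cycle $C\subseteq H$, and weaken only $e$ as in Step 1. Let $\theta$ consist of $U_h,U_{\bar h}$ and the model on $H-e$.

At $t=0$, the label $\sigma$ gives the *$\sigma$-problem*: the BP equations on $H-e$, with $\lambda^\sigma(\Sigma_i;U_h)$ and $\lambda^\sigma(\Sigma_j;U_{\bar h})$ added to $\Lambda_i$ and $\Lambda_j$. As in Step 2, its simple solutions continue to regular fixed points on $H$ for small $t\ne0$. The simple solutions of the $\emptyset$-problem are regular fixed points on $H-e$. By induction their continuations are all linked.

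Let $Y_\sigma$ be the set of pairs consisting of a parameter $\theta$ and a simple solution of its $\sigma$-problem, where the $\emptyset$-problem also has a simple solution. The beliefs and $U_h,U_{\bar h}$ determine $\theta$. So $Y_\sigma$ is Zariski open in an affine space, and is connected.

Call a point of $Y_\sigma$ *good* if its continuation is linked to those of the $\emptyset$-problem. This property is locally constant. Apply Step 2 to $C$ with the constant labelings $\sigma$ and $\emptyset$, which have weight 1 by (10), and set only $t_e=0$. This gives a point of $Y_\sigma$, and it is good because $C$ is tied. Hence all of $Y_\sigma$ is good.

Finally apply Step 2 to $H$. By Theorem 1 it produces $N_p(H)$ regular fixed points. Each is the continuation, from $t_e=0$, of a point of some $Y_\sigma$. So they are all linked. ∎

We next produce transpositions. A point $\beta^*$ is a *fold* if $\pi$ has the local form $(u,v)\mapsto(u,v^2)$ there. Its *merging pairs* are the nearby points $(u,\pm v)$ with $v\ne0$. These pairs form a connected family. Let $\xi$ span the kernel of $d\pi$ at $\beta^*$.

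**Condition 1 (rigidity).** The only vector $\nu=(\nu_i,\nu_h)$ in belief space satisfying
$$A_i\nu_i+\sum_{h\in i}W_h\nu_h^T=0,\qquad \dot P_h(\nu)\dot P_h(\xi)+\dot P_h(\xi)\dot P_h(\nu)=0$$
for all $i$ and $h$ is $\nu=0$.

**Lemma 3 (a transposition).** *The merging pairs of a fold satisfying Condition 1 are linked.*

*Proof.* The condition is open. We may therefore assume that $\pi(\beta^*)$ is a generic point of the branch hypersurface, given by $s=0$ in local coordinates $(s,u)$. Since $d\pi$ is symmetric, $\langle dS,\xi\rangle$ is proportional to $ds$ there.

Expand any branch as a Puiseux series $\beta=\sum_q\beta_q(u)s^q$. By (4), the form $\langle dS,\beta\rangle=f\,ds+\sum_kf_k\,du_k$ is closed. Let $q\ne0$ be either the least exponent of $\beta$ or its least nonintegral exponent. The coefficient of $s^{q-1}$ in $\partial_sf_k=\partial_{u_k}f$ shows that $f_k$ has no term $s^q$. Thus $\beta_q$ is a nonzero multiple of $\xi$.

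If the branch is unbounded, the leading term of $P_h^2=P_h$ gives $\dot P_h(\xi)^2=0$ for all $h$. Since $\xi$ satisfies the linearization of (3), this contradicts Condition 1 with $\nu=\xi$. So the branch has a limit $\beta_0$.

Suppose the branch is ramified. The coefficient of its least nonintegral power in $P_h^2=P_h$ gives
$$P_h(\beta_0)\dot P_h(\xi)+\dot P_h(\xi)P_h(\beta_0)=\dot P_h(\xi).$$
Differentiating $P_h^2=P_h$ along $\xi$ gives the same equation for $\beta^*$. Both points also satisfy (3). Condition 1, applied to $\beta_0-\beta^*$, yields $\beta_0=\beta^*$.

So only the two branches of the fold are ramified, and a small loop around $s=0$ acts as their transposition. ∎

For the next lemma, assume $G$ is as in Theorem 3 and has no leaves. For $r\in[0,1)^E$, let $\beta(r)$ be the scalar belief vector with $\Sigma_i=1$ and $C_h=\sqrt{r_e}$. Its linearized update is the weighted non-backtracking matrix (compare [8])
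$$(J_ra)_h=r_eb_{\bar h},\qquad b_h=\sum_{k\in i,\ k\ne h}a_k.$$
Call $r$ *critical* if $J_r$ has spectral radius 1 and the support of $r$ is a connected leafless graph with at least two independent cycles. The non-backtracking matrix of such a graph is irreducible [9]. Its unweighted spectral radius exceeds 1, since its row sums are at least 1 and some are larger.

For a scalar belief vector $\beta$ and matrices $O_h=O_{\bar h}^T\in SO_p(\mathbb C)$, put $\beta^O=(\Sigma_iI,C_hO_h)$. If $\pi(\beta)=(A_i,W_h)$, then $\pi(\beta^O)=(A_iI,W_hO_h)$.

**Lemma 4 (rigid folds).**

(a) *For critical $r$, the point $\beta(r)$ is a fold.*

(b) *For a dense set of critical $r\in(0,1)^E$, and every $p$, there is $O$ such that $\beta(r)^O$ is a fold satisfying Condition 1. Its kernel vector can be chosen with node components $-s_iI$, where $s_i>0$.*

*Proof.* Let $a$ be the Perron vector of $J_r$, and define $b$ from it as above. Then $a_h=r_eb_{\bar h}$, and $b$ is a left Perron vector. At $\beta(r)^O$ we have
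$$Q_h=\frac I{1-r_e},\qquad W_h=-\frac{\sqrt{r_e}}{1-r_e}O_h.$$
A perturbation $q$ of $Q_{\bar h}$ changes the updated message by
$$r_eO_h\big(q-(1-r_e)q^2+\cdots\big)O_h^T.$$
The linearized update preserves the scalar part and the traceless part of the messages.

Suppose it has no eigenvalue 1 on the traceless part. Then the linearized fixed-point equations have kernel spanned by $(a_hI)$, and cokernel functional $x\mapsto\sum_hb_h\operatorname{tr}x_h$. On the quadratic term in the kernel direction, this functional equals $-p\sum_hb_hr_e(1-r_e)b_{\bar h}^2\ne0$. On the derivative along $S+zI$, it equals $p\sum_hb_hr_e\ne0$. These are the conditions for a fold. The node components of the kernel are $-s_iI$, where $s_i=\sum_{h\in i}a_h$. For $p=1$ there is no traceless part, which proves (a).

*Choice of $O$.* Let $r$ have full support and $p\ge2$. Put $O_h=I$ except on two edges outside a spanning tree. On these put $e^{\eta K_1}$ and $e^{\eta K_2}$, where $\eta>0$ is small and, in terms of matrix units,
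$$K_1=E_{12}-E_{21},\qquad K_2=\sum_{m<p}(E_{m,m+1}-E_{m+1,m}).$$
A symmetric matrix commuting with $K_1$ has eigenvector $e_1$, which is cyclic for $K_2$. So a symmetric matrix commuting with both is scalar.

Suppose $x$ is a real traceless eigenvector with eigenvalue 1. The vector of its Frobenius norms satisfies $\|x\|\le J_r\|x\|$, and pairing with $b$ forces equality. Thus $\|x_h\|$ is proportional to $a_h$, and equality holds in each triangle inequality. It follows that $x_h/a_h$ is transported by $O$ along non-backtracking walks. At a node of degree at least 3 it has the same value on all half-edges. That value commutes with the transport around every closed walk, so it is scalar. Being traceless, it is zero, a contradiction.

*Rigidity.* Condition 1 is open in the model and $\xi$. It therefore suffices to verify it at $O=I$, for the vector $\xi$ given by $(a_hI)$.

Use the basis $\begin{pmatrix}I&I\\\lambda_h&-Q_h\end{pmatrix}$, whose inverse is $\begin{pmatrix}Q_h&I\\\lambda_h&-I\end{pmatrix}$. In this basis
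$$\dot P_h(\xi)=\begin{pmatrix}0&b_hI\\-a_hI&0\end{pmatrix},\qquad \dot P_h(\nu)=\begin{pmatrix}\gamma_h&\alpha_h'\\-\alpha_h&-\gamma_h^T\end{pmatrix},$$
with $\alpha_h,\alpha_h'$ symmetric. Put $w_i=-\nu_i$. The upper right block of (5), the first equation of Condition 1, and (7) give
$$w_i=\alpha_h+\alpha_h'-\gamma_h-\gamma_h^T,\qquad w_i=\sum_{h\in i}(\alpha_h-\gamma_h^T),\qquad \alpha_h=r_e\alpha_{\bar h}',\qquad\gamma_h=\gamma_{\bar h}^T.$$
Anticommutation gives $\gamma_h=\gamma_h^T$, $\alpha_h=a_h\tau_h$ and $\alpha_h'=-b_h\tau_h$ for some matrix $\tau_h$. Then $\tau_{\bar h}=-\tau_h$, and
$$w_i-w_j=-\kappa_e\tau_h,\qquad\kappa_e=(1-r_e)(b_h+b_{\bar h})>0.$$
Eliminating $\gamma$ and $\tau$ leaves
$$\frac{d_i-2}{s_i}\,w_i=\sum_{e=ij}\frac{w_i-w_j}{\kappa_e}\qquad(i\in V).\tag{11}$$
This system acts entrywise. If it is nonsingular, then $w,\tau,\gamma$ vanish, so $\nu=0$.

For each $\ell\in(0,\infty)^E$, exactly one $t>0$ makes $r_e=e^{-t\ell_e}$ critical, and $t$ is analytic in $\ell$. This parametrizes all critical points of full support. By analyticity, it suffices to find one at which (11) is nonsingular.

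Put $r_e=1-\zeta$ on a spanning tree, and give the other edges the common weight that makes $r$ critical. As $\zeta\to0$, that weight tends to a number in $(0,1)$, and the normalized Perron vector has a positive limit. Also $\kappa_e\to0$ on the tree.

Suppose (11) always has a real unit solution $w$. Then
$$\sum_e\frac{(w_i-w_j)^2}{\kappa_e}=\sum_i\frac{(d_i-2)w_i^2}{s_i}$$
is bounded, so along a subsequence $w$ tends to a nonzero constant vector. But summing (11) gives $\sum_i(d_i-2)w_i/s_i=0$. This is impossible in the limit, since all $d_i\ge2$ and some $d_i>2$. ∎

*Proof of Theorem 3.* The message from a leaf $j$ is $-W_hA_j^{-1}W_h^T$. Absorbing it into $A_i$ is a birational change of parameters that identifies the fixed points with those of $G-j$. So we may compute the group on the core.

**Scalar variables.** Any cycle $C$ lies in a connected leafless subgraph $H$ with exactly two independent cycles. Choose a critical $r^0$ that is constant on $H$ and zero elsewhere. It is a limit of critical vectors of full support: add a small positive constant and divide by the spectral radius.

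By Lemma 4, $\beta(r^0)$ is a fold, and it is a limit of folds satisfying Condition 1. By Lemma 3 its merging pairs are linked. These include pairs for models supported on $H$, because $\beta(r^0)$ is also a fold for $H$.

Thus linking is an equivalence relation on the fixed points of $H$ that is invariant under $\Gamma_1(H)$ and is not equality. If $\Gamma_1(H)$ is primitive, then $H$ is tied, and so is $C$. For the theta and the dumbbell, primitivity follows from transitivity and $N_1=5$.

For the figure eight, let $\Lambda$ be the belief precision at the center. Integrate out the interior nodes of one cycle. This leaves a form $\begin{pmatrix}\alpha&w\\w&\alpha'\end{pmatrix}$ on its two ends. Write the two messages entering the center as $\alpha+y$ and $\alpha'+y'$. Then
$$y(\Lambda-y')=-w^2=y'(\Lambda-y),$$
so $y=y'$. Absorb the four diagonal terms into the central precision, and call the result $a$. The fixed points are the four solutions of
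$$y_1(a+y_1+2y_2)=-w_1^2,\qquad y_2(a+2y_1+y_2)=-w_2^2.$$
Two points $y\pm\delta$ have the same left sides exactly when
$$\delta_1(a+2y_1+2y_2)+2\delta_2y_1=0,\qquad\delta_2(a+2y_1+2y_2)+2\delta_1y_2=0.$$
For each $\delta\ne0$ these are independent linear equations in $(a,y_1,y_2)$. So pairs of distinct solutions form an irreducible variety. The Galois group over $\mathbb C(a,w_1^2,w_2^2)$ is therefore doubly transitive, and its order is divisible by 3.

The quantities $a,w_1,w_2$ can replace the central diagonal entry and one edge weight of each cycle as rational coordinates on the models. Passing to $\Gamma_1(H)$ thus adjoins only two square roots and independent variables. Hence $\Gamma_1(H)$ contains a 3-cycle. Being transitive on four points, it is primitive.

Every cycle is now tied, and Lemma 2 proves the first assertion for $p=1$.

**Vector variables.** By the scalar case, the variety $\mathcal R$ of ordered pairs of distinct regular scalar fixed points of a common model is irreducible.

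Consider the triples $(\beta,\beta',O)\in\mathcal R\times SO_p(\mathbb C)^E$ for which $\beta^O$ and $\beta'^O$ are regular. They form a Zariski open, hence connected, set. By Lemmas 3 and 4(b), it contains a linked pair. It also contains every triple with $O=I$, where the linearized update acts entrywise as the scalar one. Hence $\beta\oplus\dots\oplus\beta$ and $\beta'\oplus\dots\oplus\beta'$ are linked.

The same argument on $\mathcal R^p$ shows that two regular diagonal fixed points are linked whenever they differ in every coordinate. In a generic diagonal model, any two diagonal fixed points differ in every coordinate from a third, because $N_1(G)\ge4$. So all diagonal fixed points are linked.

A generic diagonal model supported on a cycle $C$ has $2^p=N_p(C)$ regular diagonal fixed points. They persist under perturbation to a generic diagonal model on $G$, so they are linked. Thus $C$ is tied, and Lemma 2 applies.

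**Lines.** Write the field of rational functions of $S$ as $K(z)$, where $K$ consists of the functions constant on the lines $S+zI$. The monodromy group of a generic line is the Galois group over $\overline K(z)$. It is therefore normal in $\Gamma_p(G)$.

The branch hypersurface from Lemma 4(b) has conormal $\xi$, whose node components are $-s_iI$. Give any hanging trees generic real parameters. Increasing $z$ then changes each effective core block $A_i$ at a positive definite rate, and leaves the core couplings fixed. So the lines cross this hypersurface transversally. By the proof of Lemma 3, the normal subgroup contains a transposition. It is therefore the whole symmetric group. ∎

## Closed forms

For real positive definite $A_i$ and small real $W$, the Bethe free energy has a strict local minimum near $\Sigma_i=A_i^{-1}$, $C=0$. Write $\Sigma_i^*$ for its covariances. For $p=1$ this is the branch expanded in [1].

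**Theorem 4 (formulas for the minimum).** *Let $G$ be connected with at least two independent cycles, and let $i$ lie in its core. Every entry of $\Sigma_i^*$ is an algebraic function of $S$ of degree exactly $N_p(G)$. It can be expressed by radicals on an open set of models if and only if $p=1$ and the core is a figure eight.*

*Proof.* The symmetric group is primitive, so a rational function of the fixed point has degree 1 or $N_p(G)$ over the rational functions of $S$.

Compare two labelings in Theorem 1: the empty one, and the one equal to $\{1,\dots,p\}$ on the core and empty elsewhere. Their limits at $i$ are $A_i^{-1}$ and $(1-d)A_i^{-1}$, where $d\ge2$ is the degree of $i$ in the core. These differ in every entry for generic $A_i$, so the degree is not 1.

By Theorem 3, the entry is expressible by radicals exactly when $N_p(G)\le4$. If $G$ has $c$ independent cycles, its $2^c$ even subgraphs give $N_p(G)\ge N_1(G)^p\ge2^{cp}$. This leaves only $c=2$ and $p=1$. The table of examples then singles out the figure eight. ∎

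The true covariances are rational in $S$. So for $p=1$, the ratio of BP precision to true precision at such a node also has degree $N_1(G)$. This ratio is the quantity that equals $\sqrt{1+\varepsilon}$ on a single cycle.

## Summary

For generic Gaussian models with a common node dimension, the number of BP fixed points on any graph reduces to one-node counts. These are explicit for $p\le2$, and are defined by equation (8) for larger $p$. On a connected graph with at least two independent cycles, the Galois group is the full symmetric group in every dimension. For scalar models on connected graphs, a general formula by radicals for the minimizing beliefs therefore exists only for trees, graphs with one cycle, and graphs whose core is a figure eight.

## References

1. Y. Nishiyama and S. Watanabe, *On the minima of Bethe free energy in Gaussian distributions*.
2. Y. Watanabe, *Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points*, arXiv:2611.29381, 2026.
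3. N. Avni, J. Breuer and B. Simon, *Periodic Jacobi matrices on trees*, Adv. Math. **370**, 107241, 2020.
4. J. Harris, *Galois groups of enumerative problems*, Duke Math. J. **46**, 685–724, 1979.
5. J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig and B. Simon, *A useful formula for periodic Jacobi matrices on trees*, arXiv:2309.00437, 2023.
6. S. L. Kleiman, *The transversality of a general translate*, Compositio Math. **28**, 287–297, 1974.
7. W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.
8. Y. Watanabe and K. Fukumizu, *Loopy belief propagation, Bethe free energy and graph zeta function*, arXiv:1103.0605, 2011.
9. M. Kotani and T. Sunada, *Zeta functions of finite graphs*, J. Math. Sci. Univ. Tokyo **7**, 7–25, 2000.
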